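# Whole-Sample Autoregressive Wild Bootstrap Bands for Nonparametric Trends with Heavy-Tailed Linear Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that the variable-width autoregressive wild bootstrap band for a smooth trend has asymptotically exact coverage over the whole sample. Friedrich, Smeekes and Urbain (2020) justified this band only on finitely many shrinking neighborhoods. We consider short-memory linear errors with time-varying coefficients, and exogenous missing data. The missing dates need not follow any model, provided each smoothing window keeps polynomially many, reasonably spread observations. We require an accurate pilot estimate and a block length that dominates both $\log n$ and the memory of the errors, while being polynomially smaller than the window count. The innovations then only need to satisfy $\mathbb E\,\epsilon^2\log(1+|\epsilon|)<\infty$. For geometrically decaying memory, this one condition serves all polynomial window sizes, including those for which the estimation error has no uniform Gaussian approximation. Counterexamples show that the logarithm in the moment condition cannot be replaced by any function of smaller order, and that the block length must in general grow faster than $\log n$.

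## 1. Introduction

Questions about trends in climate and economic series, such as whether a concentration has risen at any time in recent decades, concern many dates at once. They call for a band that covers the entire trend with a prescribed probability. Such series are often serially dependent and heteroskedastic, have many missing dates, and contain occasional very large observations.

Bühlmann (1998) proposed a variable-width band based on the sieve bootstrap. Friedrich, Smeekes and Urbain (2020), henceforth FSU, combined his construction with the autoregressive wild bootstrap (AWB) of Smeekes and Urbain (2014), a relative of the dependent wild bootstrap of Shao (2010). Their method needs no imputation of missing values. Their main theorem assumes four moments and gives validity on finitely many interior neighborhoods whose length is of the order of the bandwidth $h$. They use a whole-sample band in their application and note that their theory does not cover it. Nagler, Brock and Palm (2026) study an online AWB with more than two moments, but their horizon is also a fixed multiple of the smoothing window.

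Whole-sample bands are available for other methods. Neumann and Polzehl (1998) treat independent errors and Wu and Zhao (2007) stationary errors. Zhou and Wu (2010), Dette and Wu (2021) and Karmakar, Richter and Wu (2022) allow local stationarity. Bonnerjee, Karmakar and Wu (2024) allow general nonstationarity and irregular spacing, using a Gaussian coupling with the optimal rate $n^{1/q}$ under $q$ moments. These arguments approximate the maximal estimation error by its Gaussian counterpart. With tails of index $q$, that approximation is false when a window holds polynomially fewer than $n^{2/q}$ observations (Remark 1). Better couplings therefore cannot remove the trade-off between moments and bandwidth.

In this paper we prove that the AWB band is valid over the whole sample and can avoid this trade-off. For linear errors, and under conditions on the weights, block length and pilot given in Section 3, it suffices that $\mathbb E\,\epsilon^2\log(1+|\epsilon|)<\infty$. On average, the band is then as wide as the ideal band for Gaussian errors with known covariance. The same theorem covers the local sets of FSU with finite variance only. For a trend with Lipschitz second derivative, we verify the conditions for the unmodified FSU algorithm on $[\delta,1-\delta]$, and for a local quadratic pilot on all of $[0,1]$. We also show that neither the moment condition nor the logarithmic lower bound on the block length can be relaxed. Unlike several of the papers above, we do not cover nonlinear errors.

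The band tolerates heavy tails because it is implicitly studentized. This benefit of studentization is well known. See Jing, Shao and Wang (2003), whose error bound contains the truncated second moment that we also use, and Chen, Shao, Wu and Xu (2016) for dependent data. Recent work treats weak dependence (arXiv:2612.11846) and maxima of self-normalized sums (arXiv:2612.20356). To our knowledge, these results do not cover a continuum of overlapping windows normalized by a long-run variance estimator, under a moment condition weaker than every power above two.

Section 2 sets out the model and Section 3 the band. Section 4 states the results and Section 5 concludes. The proofs are in Appendices A and B.

As for notation, $\mathbb P^*$ and $\mathbb E^*$ are conditional on the innovations. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The symbol $\|\cdot\|$ denotes the Euclidean, Hilbert or operator norm, and $\circ$ the entrywise product. Positive constants $c,C$ do not depend on $n$ and may change between lines.

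## 2. Trend Model with Missing Data

The data are generated by
$$y_t=m(t/n)+z_t,\qquad z_t=\sum_{j=0}^\infty\psi_{t,j}\epsilon_{t-j},\qquad t=1,\dots,n.$$
We observe $y_t$ if $D_t=1$ and miss it if $D_t=0$. Both $\psi_{t,j}$ and $D_t$ may depend on $n$. We treat $\{D_t\}$ as nonrandom. Random patterns that are independent of the errors are handled by conditioning (Remark 2).

**Assumption 1.**

(i) The $\epsilon_t$ are i.i.d. with a fixed law, $\mathbb E\epsilon_t=0$ and $\mathbb E\epsilon_t^2=1$.

(ii) $|\psi_{t,j}|\le\psi_j$ for a fixed sequence with $\sum_j(1+j)\psi_j<\infty$.

(iii) The smallest eigenvalue of the covariance matrix $\Sigma$ of $z=(z_1,\dots,z_n)'$ is bounded away from zero.

Assumption 1 includes the heteroskedastic linear processes of FSU. It imposes no smoothness in $t$, so variances and autocorrelations may be seasonal or have any number of breaks. We measure tails and memory by
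$$\eta(x)=\mathbb E\,\epsilon_0^2\,\mathbf 1\{|\epsilon_0|>x\},\qquad \rho(\ell)=\sum_{j>\ell}\psi_j .$$

## 3. Inference on Trends

We seek a band that is simultaneous over a nonempty set $G\subset[0,1]$, which may depend on $n$. We describe the estimator, the bootstrap and the band in turn.

### 3.1 Estimation of the Trend Function

Let $\hat m(\tau)=\sum_tw_t(\tau)y_t$ have nonrandom weights and bandwidth $h\le1$. Its variance is $\sigma^2(\tau)=w(\tau)'\Sigma w(\tau)$.

Divide $[0,1]$ into cells $I_k=[(k-1)h,kh]\cap[0,1]$, $1\le k\le\lceil1/h\rceil$. Let $\mathcal K$ index the cells that meet $G$. Let $O_k$ be the set of observed dates $t$ with $t/n$ within distance $h$ of $I_k$. Put
$$k_n=|\mathcal K|,\qquad \lambda=1+\log k_n,\qquad N_k=|O_k|,\qquad N=\min_{k\in\mathcal K}N_k .$$

**Assumption 2.** For all $k\in\mathcal K$ and $\tau,\tau'\in I_k$, we have $\sum_tw_t(\tau)=1$, and $w_t(\tau)=0$ unless $D_t=1$ and $|t/n-\tau|\le h$. Moreover,
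$$|w_t(\tau)|\le\frac C{N_k},\qquad |w_t(\tau)-w_t(\tau')|\le\frac{C|\tau-\tau'|}{hN_k}.$$

For the local constant estimator with a nonnegative Lipschitz kernel $K$ supported in $[-1,1]$, it suffices that $\sum_tD_tK((t/n-\tau)/h)\ge cN_k$ on $I_k$. The counts $N_k$ may have different orders of magnitude, and the observed fraction may tend to zero.

### 3.2 Autoregressive Wild Bootstrap

Fix $\theta\in(0,1)$ and let $\gamma=\theta^{1/\ell}$, where the positive integer $\ell$ is the block length. The algorithm is that of FSU, with a general pilot estimate $\tilde m$.

**Algorithm 1.**

1. Compute the residuals $\hat z_t=D_t\{y_t-\tilde m(t/n)\}$.
2. Independently of the data, draw a centered Gaussian AR(1) sequence $\xi_t$ with $\mathbb E\xi_s\xi_t=\gamma^{|s-t|}$.
3. Compute $\hat m^*(\tau)=\sum_tw_t(\tau)\{\tilde m(t/n)+\xi_t\hat z_t\}$.

**Assumption 3.** As $n\to\infty$:

(i) $N\ge\ell n^\kappa$ for some fixed $\kappa>0$;

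(ii) $\ell/\lambda\to\infty$;

(iii) $\lambda\,\eta(n^c)\to0$ for every $c>0$;

(iv) $\lambda\,\rho(\ell)\,(k_nN)^{1/q}N^{-1/2}\to0$ for some $q\ge2$ with $\mathbb E|\epsilon_0|^q<\infty$.

If $k_n$ is bounded, as in FSU, parts (ii)–(iv) reduce to $\ell\to\infty$. For every $G$, part (iii) follows from (i) and $\eta(x)=o(1/\log x)$. The latter holds if $\mathbb E\epsilon_0^2\log(1+|\epsilon_0|)<\infty$.

Given (ii), part (iv) holds with $q=2$ if $\psi_j$ decays geometrically or if $\ell\ge\lambda\sqrt{k_n}$. It holds with $q=4$ in the setting of FSU, where fourth moments exist, $N\asymp nh$ and $nh^2\to\infty$. In that setting, part (i) is weaker than their condition $\ell=o(\sqrt{nh})$.

**Assumption 4.** The pilot error $e=\tilde m-m$ satisfies
$$\lambda\sqrt\ell\,\max_{k\in\mathcal K}\max_{t\in O_k}|e(t/n)|\xrightarrow{p}0,\qquad \sqrt\lambda\,\sup_{\tau\in G}\frac{|\sum_tw_t(\tau)e(t/n)-e(\tau)|}{\sigma(\tau)}\xrightarrow{p}0 .$$

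The first condition says that the residuals are accurate. The second says that the bootstrap reproduces the smoothing bias. Proposition 1 below verifies both using second moments only.

### 3.3 Bootstrap Confidence Bands

Given the data, $\hat m^*(\tau)-\tilde m(\tau)$ is Gaussian with mean and variance
$$\hat B(\tau)=\sum_tw_t(\tau)\tilde m(t/n)-\tilde m(\tau),\qquad \hat\sigma^2(\tau)=\sum_{s,t}w_s(\tau)w_t(\tau)\hat z_s\hat z_t\gamma^{|s-t|}.$$
Bühlmann (1998) and FSU start from equal-tailed pointwise intervals. They adjust the common pointwise level until the simultaneous bootstrap coverage is $1-\alpha$. With exact bootstrap probabilities, which we use throughout, the resulting band is
$$I^G_{n,\alpha}(\tau)=\big[\hat m(\tau)-\hat B(\tau)-\hat c\,\hat\sigma(\tau),\ \hat m(\tau)-\hat B(\tau)+\hat c\,\hat\sigma(\tau)\big].$$
Here $\hat c$ is the conditional $(1-\alpha)$-quantile of $T^*$, where
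$$T^*=\sup_{\tau\in G}\frac{|\sum_tw_t(\tau)\hat z_t\xi_t|}{\hat\sigma(\tau)},\qquad T=\sup_{\tau\in G}\frac{|\hat m(\tau)-\hat B(\tau)-m(\tau)|}{\hat\sigma(\tau)}.$$
We will show that $\hat\sigma>0$ on $G$ with probability tending to one. On that event, the band covers $m$ on $G$ exactly when $T\le\hat c$.

## 4. Asymptotic Theory

Let $\zeta\sim\mathcal N(0,\Sigma)$ and $W(\tau)=w(\tau)'\zeta/\sigma(\tau)$. Let $F$ be the distribution function of $\sup_G|W|$, which depends on $n$, and let $c_n$ be its $(1-\alpha)$-quantile. With Gaussian errors and known covariance and bias, the exact band would have half-width $c_n\sigma(\tau)$. Our main result compares the AWB band with this benchmark.

**Theorem 1.** *Under Assumptions 1–4, for any $\alpha\in(0,1)$, as $n\to\infty$:*

*(i)* $\ \sup_u|\mathbb P(T\le u)-F(u)|\to0$ *and* $\sup_u|\mathbb P^*(T^*\le u)-F(u)|\xrightarrow{p}0$;

*(ii)* $\ \mathbb P\big(m(\tau)\in I^G_{n,\alpha}(\tau)\text{ for all }\tau\in G\big)\to1-\alpha$;

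*(iii)* $\displaystyle\ \frac1{k_n}\sum_{k\in\mathcal K}\sup_{\tau\in G\cap I_k}\Big|\frac{\hat c\,\hat\sigma(\tau)}{c_n\sigma(\tau)}-1\Big|\xrightarrow{p}0 .$

Part (iii) is an average because the band may become much wider near a very large observation. This local widening is what preserves coverage.

We next give primitive conditions. Let the kernel $K$ be a symmetric Lipschitz density that is positive on $(-1,1)$ and zero elsewhere. Consider the following design condition, for some sequence $\pi_n\in(0,1]$.

**(D)** Every subinterval of $[0,1]$ of length $h/8$ contains between $c\pi_nnh$ and $C\pi_nnh$ points $t/n$ with $D_t=1$.

**Proposition 1.** *Let Assumption 1 hold and let $\hat m$ be the local constant or local linear estimator. Under (D), Assumption 2 holds for every $G$, with $N_k\asymp\pi_nnh$. Suppose also that the pilot bandwidth $\tilde h\to0$ satisfies*
$$\lambda k_n(h/\tilde h)^3\to0,\qquad \frac{\lambda^2\ell\min(k_n,1/\tilde h)}{\pi_nn\tilde h}\to0 .\tag{1}$$
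*Then Assumption 4 holds in each of the following cases.*

*(a) Condition (D) holds, $\tilde m$ is the local polynomial estimator of degree $d$, $m^{(d)}$ is Lipschitz, $\lambda^2\ell\tilde h^{2d+2}\to0$ and $\lambda\pi_nnh^3\tilde h^{2d}\to0$.*

*(b) The pilot is local constant, $G\subset[\delta,1-\delta]$ for a fixed $\delta>0$, and $\pi_n=1$. The $D_t$ are random and independent of the errors, their covariance matrix has bounded norm, and $\mathbb ED_t=p(t/n)$ with $\inf p>0$. The functions $m''$ and $p''$ are Lipschitz, $nh^2\to\infty$, $\lambda^2\ell\tilde h^4\to0$ and $\lambda nh^3\tilde h^4\to0$. In this case (D) holds with probability tending to one.*

Case (b) is the unmodified FSU algorithm. It allows their rates $h\asymp n^{-1/5}$, $\tilde h\asymp n^{-1/9}$ and $\ell\asymp n^{1/3}$. Case (a) reaches the endpoints and needs no model for the missing data.

**Corollary 1.** *Let Assumption 1 and (D) hold with $\pi_n=1$. Let $\mathbb E\epsilon_0^2\log(1+|\epsilon_0|)<\infty$ and let $m''$ be Lipschitz. Use the local constant or local linear estimator with $h=n^{-\beta}$, $1/5\le\beta<1$, and a local quadratic pilot with $\tilde h=n^{-1/9}$. Suppose that $\ell/\log n\to\infty$ and $\ell\le n^c$ for some $c<\min(2/3,1-\beta)$. If $\psi_j$ decays geometrically or $\ell\ge n^{\beta/2}\log n$, the conclusions of Theorem 1 hold for $G=[0,1]$.*

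The next theorem shows that parts (ii) and (iii) of Assumption 3 cannot be relaxed, even with complete data and the usual bandwidths.

**Theorem 2.** *Let no data be missing, let $m''$ be Lipschitz and let $G=[1/4,3/4]$. Let $\hat m$ and $\tilde m$ be local constant estimators with the Epanechnikov kernel, $h=n^{-1/5}$ and $\tilde h=n^{-1/9}$. Let $1\le\ell\le n^{1/3}$, and write $\mathcal C_n$ for the simultaneous coverage probability of $I^G_{n,\alpha}$.*

*(i) If $z_t=\epsilon_t+\psi\epsilon_{t-1}$ with $0<\psi<1$ and i.i.d. standard normal $\epsilon_t$, then*
$$\mathcal C_n=(1-\alpha)^{h^{-\varrho}}+o(1),\qquad \varrho=\frac{2\psi(1-\gamma)}{(1+\psi)^2}.$$
*Hence $\mathcal C_n\to1-\alpha$ if and only if $\ell/\log n\to\infty$, and $\mathcal C_n\to0$ if $\ell=o(\log n)$.*

*(ii) Let $\varepsilon>0$, and let $g\ge0$ satisfy $g(x)=o(\log x)$ as $x\to\infty$. There are i.i.d. errors $z_t=\epsilon_t$ with mean zero and variance one such that*
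$$\mathbb E\,\epsilon_0^2g(|\epsilon_0|)<\infty,\qquad \eta(x)=O(1/\log x),\qquad \liminf_n\mathcal C_n\le\varepsilon .$$

Part (i) shows that the FSU conditions on $\ell$ do not suffice for whole-sample inference. It is consistent with the undercoverage that they report for positively correlated errors and fixed $\gamma$.

**Remark 1.** Theorem 1(i) fails if $\hat\sigma$ is replaced by $\sigma$. Take $m=0$, complete data, the local constant estimator and i.i.d. symmetric errors with $\mathbb P(|\epsilon_0|>x)\sim cx^{-q}$, $q>2$. Let $t_0$ maximize $|\epsilon_t|$. By symmetry, with probability at least $1/2$,
$$|\hat m(t_0/n)|\ge w_{t_0}(t_0/n)|\epsilon_{t_0}|.$$
After division by $\sigma(t_0/n)$, the right side has order $n^{1/q}(nh)^{-1/2}$. This is polynomially large if $nh\le n^{2/q-c}$, whereas the Gaussian supremum is $O_p(\sqrt{\log n})$. Corollary 1 still applies to such errors.

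**Remark 2.** Let $\{D_t\}$ be random and independent of the errors. Suppose that Assumptions 2 and 3 hold with nonrandom bounds on events of probability tending to one, and that Assumption 4 holds under the joint law. Every subsequence then has a further subsequence along which the assumptions hold conditionally, almost surely. By dominated convergence, Theorem 1(ii) also holds unconditionally.

**Remark 3.** We do not use the limit formulas of FSU, whose variance expression needs amending when data are missing. Take stationary errors with autocovariances $R(j)$ and i.i.d. Bernoulli($p$) indicators. For the local constant estimator at an interior point, $nh\sigma^2(\tau)$ tends to $\{R(0)/p+\sum_{j\ne0}R(j)\}\int K^2$. Only the lag-zero term is divided by $p$. The bootstrap adapts to this automatically.

## 5. Conclusion

We have extended the validity of the AWB band from finitely many local neighborhoods to the whole sample, for nonstationary linear errors and exogenous missing data. With geometrically decaying memory and an accurate pilot, the price is one logarithm beyond the second moment and one logarithm in the block length. Theorem 2 shows that both are needed.

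Our results are asymptotic, and we report no simulations. We do not claim that parts (i) and (iv) of Assumption 3 are optimal. Nonlinear errors and a data-driven choice of $\ell$ are not treated here.

## Appendix A. Technical Results

We split the innovations into small and big ones. The small ones produce a Gaussian process. The big ones move the boundary that this process must cross, and we bound the resulting relative change in the crossing probability of each cell.

Throughout, $n$ is large. The lemmas use only the *basic conditions*: Assumptions 1, 2, 3(i), 3(iv) and 4, together with $\lambda\rho(\ell)\to0$. The last of these follows from Assumption 3(ii), since $\ell\rho(\ell)\le C$. As $N\le3nh+1$, Assumption 3(i) gives $\ell<nh$ and $k_n\le n$.

Let $\Gamma=(\gamma^{|s-t|})$, $\langle x,y\rangle_\Gamma=x'\Gamma y$ and $\|x\|_\Gamma^2=x'\Gamma x$. We have $1-\gamma\asymp1/\ell$ and $\|\Gamma\|\le C\ell$.

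**The splitting.** Put $b=n^{\kappa/8}$, $\delta_r=\mathbf 1\{|\epsilon_r|>b\}$ and $\mu=\mathbb E(\epsilon_0\mid\delta_0=0)$. Write $\epsilon_r=\epsilon_r^S+\epsilon_r^B$, where
$$\epsilon_r^S=(1-\delta_r)(\epsilon_r-\mu),\qquad \epsilon_r^B=\delta_r\epsilon_r+(1-\delta_r)\mu .$$
Let $\mathcal B$ be generated by all $(\delta_r,\delta_r\epsilon_r)$. Given $\mathcal B$, the $\epsilon_r^S$ are independent, centered and bounded by $2b$.

By Cauchy–Schwarz, $|\mu|\,\mathbb P(\delta_0=0)\le\{\mathbb P(\delta_0=1)\eta(b)\}^{1/2}$. Hence
$$\bar\eta:=\mathbb E(\epsilon_0^B)^2\le2\eta(b),\qquad \mathbb E(\epsilon_0^S)^2=1-\bar\eta .$$

Let $\Psi$ be the matrix with entries $\psi_{t,t-r}\mathbf 1\{0\le t-r\le\ell\}$, and let $\Psi^F$ contain the lags above $\ell$. Row and column sums give $\|\Psi\|\le C$ and $\|\Psi^F\|\le\rho(\ell)$. Define
$$z^S=\Psi\epsilon^S,\quad z^B=\Psi\epsilon^B,\quad z^0=z^S+z^B,\quad z^F=z-z^0,$$
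$$\Sigma_0=(1-\bar\eta)\Psi\Psi',\qquad \Sigma_1=\Sigma_0\circ\Gamma .$$
The $(s,t)$ entry of $\Sigma_0$ is bounded by $\sum_j\psi_j\psi_{j+|s-t|}$, and $1-\gamma^j\le Cj/\ell$. Therefore
$$\|\Sigma_0-\Sigma\|\le C\{\rho(\ell)+\bar\eta\},\qquad \|\Sigma_1-\Sigma_0\|\le C/\ell .\tag{A.1}$$
The eigenvalues of $\Sigma_0$ thus lie in a fixed interval $[c,C]$. By Schur's product theorem, so do those of $\Sigma_1$.

For $i=0,1$, let $\sigma_i^2=w'\Sigma_iw$ and $W_i=w'\zeta_i/\sigma_i$, where $\zeta_i\sim\mathcal N(0,\Sigma_i)$ is independent of everything else. Put $a(\tau)=w(\tau)/\sigma_1(\tau)$ and
$$J=a'z^B,\qquad J^*=a'(z^B\circ\xi),\qquad V=\|a\circ z^B\|_\Gamma^2=\mathbb E^*J^{*2}.$$

Choose $G'\subset G$ with $|G'|\le Cn^4$ such that each point of $G\cap I_k$ is within $hn^{-3}$ of $G'\cap I_k$. Let $F_i$ be the distribution function of $\max_{G'}|W_i|$.

**Norms on a cell.** Let $\tau_k$ be the left endpoint of $I_k$. Let $\mathcal H_k$ be the Hilbert space of absolutely continuous functions with norm $\|f\|_k^2=f(\tau_k)^2+h\int_{I_k}\dot f^2$. Then
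$$\sup_{I_k}|f|\le|f(\tau_k)|+\int_{I_k}|\dot f|\le\sqrt2\|f\|_k .\tag{A.2}$$
The same bound holds for Hilbert-valued $f$.

The weights sum to one, so Assumption 2 gives $\sigma_1^2\asymp\|w\|^2\asymp1/N_k$ on $I_k$. Also, $\sigma_1$ has Lipschitz constant at most $C/(h\sqrt{N_k})$ there. Consequently
$$\|a_t\|_k\le CN_k^{-1/2}\mathbf 1\{t\in O_k\},\tag{A.3}$$
and likewise for $w_t/\sigma$ and $w_t/\sigma_0$.

Let $x$ be a centered random vector with covariance matrix $\Xi$, and let the $f_t$ be fixed elements of a Hilbert space. Expanding in an orthonormal basis gives
$$\mathbb E\Big\|\sum_tx_tf_t\Big\|^2\le\|\Xi\|\sum_t\|f_t\|^2 .\tag{A.4}$$
Define $R_k(x)^2=\mathbb E^*\|\sum_tx_t\xi_ta_t\|_k^2$. From (A.2)–(A.4),
$$\sup_{I_k}\|a\circ x\|_\Gamma^2\le2R_k(x)^2\le\frac{C\ell}{N_k}\sum_{t\in O_k}x_t^2,\qquad \mathbb E\|J\|_k^2+\mathbb ER_k(z^B)^2\le C\bar\eta .\tag{A.5}$$

If $f_k$ is a centered Gaussian element with $\mathbb E\|f_k\|^2\le R^2$, Jensen's inequality gives $\mathbb E\exp(\|f_k\|^2/4R^2)\le\sqrt2$. Thus
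$$\mathbb P\big(\max_{k\in\mathcal K}\|f_k\|>xR\big)\le\sqrt2\,k_ne^{-x^2/4}.\tag{A.6}$$
In particular, the suprema of $|W|$, $|W_0|$ and $|W_1|$ over $G$ are $O_p(\sqrt\lambda)$.

### A.1 Auxiliary lemmas

We use Hoeffding's inequality and the following known results.

**(F1)** (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1.) Consider a sum of $M$ independent centered vectors in $\mathbb R^d$ whose entries are bounded by $\beta$. Suppose the coordinates of the sum have variances in $[c,C]$. Its rectangle probabilities differ from those of the centered Gaussian vector with the same covariance by at most $C'\{\beta^2\log^7(dM)\}^{1/6}$.

**(F2)** (Chernozhukov et al., 2022, Proposition 2.1.) Suppose the covariance matrices of two centered Gaussian vectors in $\mathbb R^d$ differ entrywise by at most $\Delta$, and one has diagonal entries at least $c$. Their rectangle probabilities differ by at most $C\sqrt\Delta\log(2d)$.

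**(F3)** (Rudelson and Vershynin, 2013.) If $X$ has independent centered entries bounded by $2b$, then, with $\|A\|_F$ the Frobenius norm,
$$\mathbb P(|X'AX-\mathbb EX'AX|>x)\le2\exp\Big\{-c\min\Big(\frac{x^2}{b^4\|A\|_F^2},\frac{x}{b^2\|A\|}\Big)\Big\}.$$

**(F4)** Let $S=\sum_jX_j$ be a sum of independent centered elements of a separable Hilbert space. For $s>0$, Pinelis and Sakhanenko (1986) show that
$$\mathbb E\cosh(s\|S\|)\le\prod_j\mathbb E\big(e^{s\|X_j\|}-s\|X_j\|\big).$$
For $q>2$ and $v=\sup_{\|f\|\le1}\mathbb E\langle S,f\rangle^2$, Einmahl and Li (2008) show that
$$\mathbb P(\|S\|>2\mathbb E\|S\|+x)\le e^{-x^2/(3v)}+C_qx^{-q}\sum_j\mathbb E\|X_j\|^q .$$
The latter extends to $L^2$-convergent series by taking limits.

**(F5)** (Rice's bound.) Let $X(s)$, $0\le s\le1$, be a Lipschitz path of standard normal variables in a finite-dimensional Gaussian space, with $L^2$-length $\mathcal L$. For $u\ge0$,
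$$\mathbb P\big(X(0)\le u<\sup_sX(s)\big)\le\frac{\mathcal L}{2\pi}e^{-u^2/2}.$$
To see this, take two such variables with correlation $r$. Then
$$\mathbb P(X\le u<Y)=\int_r^1\frac{e^{-u^2/(1+x)}}{2\pi\sqrt{1-x^2}}\,dx\le\frac{\arccos r}{2\pi}e^{-u^2/2}.$$
Summing this bound over finer and finer partitions gives the claim.

We write $\bar u=1+u$. The ratio $\varphi/\bar\Phi$ is increasing and is at most $\bar u$ at $u\ge0$. For $u\ge0$ and $x\le u\le y$, it follows that
$$\frac{\bar\Phi(x)}{\bar\Phi(u)}\le e^{\bar u(u-x)},\qquad 1-\frac{\bar\Phi(y)}{\bar\Phi(u)}\le\bar u(y-u).\tag{A.7}$$

The first lemma uses the density formula for Gaussian maxima in Chernozhukov, Chetverikov and Kato (2015).

**Lemma A.1.** *Let $M$ be the supremum of the absolute value of a separable centered Gaussian process with unit variances.*

*(i) The ratio $\mathbb P(M>x)/\bar\Phi(x)$ is nondecreasing on $\mathbb R$. For $0\le x\le y$, $\mathbb P(x<M\le y)\le(1+x)(y-x)$.*

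*(ii) Suppose the distribution function of $X_n$ is uniformly within $o(1)$ of $F$, $F_0$ or $F_1$. Then the same is true of $X_n\{1+o_p(1/\lambda)\}+o_p(\lambda^{-1/2})$. The analogous statement holds in probability for conditional distribution functions.*

**Proof.** By monotone limits, it suffices to prove (i) for a finite index set. Let $Z_1,\dots,Z_d$ be the distinct variables among the coordinates and their negatives, with correlations $r_{ij}$. Ties have probability zero, and $Z_i-r_{ij}Z_j$ is independent of $Z_j$. Hence
$$\mathbb P(M>x)=\int_x^\infty\varphi(y)H(y)\,dy,\qquad H(y)=\sum_j\mathbb P\big(Z_i-r_{ij}Z_j\le(1-r_{ij})y\ \ \forall i\big).$$
The function $H$ is nondecreasing, so its normal average over $(x,\infty)$ is nondecreasing in $x$. The second claim in (i) then follows from (A.7).

For (ii), $X_n=O_p(\sqrt\lambda)$, so the total change is $o_p(\lambda^{-1/2})$. By (i) and (A.6), intervals of length $o(\lambda^{-1/2})$ have uniformly vanishing mass under $F$, $F_0$ and $F_1$. Markov's inequality turns unconditional $o_p$ bounds into conditional ones. ∎

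Fix $u>0$. For bounded functions $f$ and $v\ge0$ on the cells, define
$$x_k=u\wedge\inf_{I_k}\big(u\sqrt{1+v}-|f|\big),\qquad y_k=\sup_{I_k}\big(u\sqrt{1+v}+|f|\big),$$
$$\Delta_k^-=\frac{\bar\Phi(x_k)}{\bar\Phi(u)}-1,\qquad \Delta_k^+=1-\frac{\bar\Phi(y_k)}{\bar\Phi(u)},\qquad \Delta_k(f,v)=\Delta_k^-+\Delta_k^+ .$$
By (A.7),
$$\Delta_k^+\le\min\big\{1,\ \bar u^2\sup_{I_k}v+\bar u\sup_{I_k}|f|\big\}.\tag{A.8}$$

**Lemma A.2.** *Let $i\in\{0,1\}$, $M_k=\max_{G'\cap I_k}|W_i|$ and $p_k(x)=\mathbb P(M_k>x)$. For nonrandom $f$ and $v$,*
$$\Big|\mathbb P\Big(\max_{G'}\frac{|W_i+f|}{\sqrt{1+v}}\le u\Big)-F_i(u)\Big|\le\sum_kp_k(u)\Delta_k(f,v).$$
*Moreover, $\sum_kp_k(u)\le4\log\{1/F_i(u)\}$.*

**Proof.** Both events being compared contain $\bigcap_k\{M_k\le x_k\}$ and are contained in $\bigcap_k\{M_k\le y_k\}$. Their probabilities thus differ by at most $\sum_k\{p_k(x_k)-p_k(y_k)\}$. Since $x_k\le u\le y_k$, Lemma A.1(i) bounds each term by $p_k(u)\Delta_k$.

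The entries of $\Sigma_i$ vanish at lags above $\ell$. If $|k-k'|\ge4$, the sets $O_k$ and $O_{k'}$ are at least $nh>\ell$ apart. The $M_k$ are therefore independent within each residue class modulo 4. For each class, $F_i(u)\le\exp\{-\sum p_k(u)\}$, with the sum taken over that class. ∎

The next lemma is where studentization enters.

**Lemma A.3.** *Fix $u_0>0$. Suppose that $u\ge u_0$, $\omega:=\bar u^2\bar\eta\le1$ and $|f|\le2|J|$. Then $\mathbb E\Delta_k(f,V)\le C\sqrt\omega$ for all $k\in\mathcal K$, where $C$ may depend on $u_0$.*

**Proof.** By (A.5) and (A.8), $\mathbb E\Delta_k^+\le C\sqrt\omega$. To treat $\Delta_k^-$, let $\chi_j(t)=(1-|t/\ell-j|)_+$ for $j\in\mathbb Z$, and put
$$Y_j=\sum_t\chi_j(t)z_t^Ba_t\in\mathcal H_k .$$
Then $J=\sum_jY_j$. Each $Y_j$ is centered and depends only on the $\epsilon_r$ with $(j-2)\ell<r<(j+1)\ell$. The $Y_j$ are thus independent within each residue class modulo 3. By (A.3) and (A.4),
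$$\bar u^2\sum_j\mathbb E\|Y_j\|_k^2\le C\omega .\tag{A.9}$$

*Step 1: the bootstrap variance dominates the squared block sums.* The sequence $\gamma^{|t|}$ has Fourier transform $(1-\gamma^2)/|1-\gamma e^{ix}|^2$. For finitely supported sequences $g$ and $y$ on $\mathbb Z$, Parseval's identity and Cauchy–Schwarz give
$$\Big(\sum_tg_ty_t\Big)^2\le\|y\|_\Gamma^2\,\frac{\sum_t(g_t-\gamma g_{t-1})^2}{1-\gamma^2}.$$
For $g=\sum_jc_j\chi_j$ we have
$$\sum_tg_t^2\le\ell\sum_jc_j^2,\qquad \sum_t(g_t-g_{t-1})^2\le\frac4\ell\sum_jc_j^2 .$$
Since $1-\gamma\asymp1/\ell$, the fraction above is at most $C\sum_jc_j^2$. Taking $c_j=Y_j(\tau)$ and $y=a(\tau)\circ z^B$ yields
$$\sum_jY_j(\tau)^2\le CV(\tau).\tag{A.10}$$

*Step 2: a pathwise bound.* Put
$$\nu=\#\{j:\bar u\|Y_j\|_k>1\},\qquad X_j=\bar uY_j\mathbf 1\{\bar u\|Y_j\|_k\le1\},\qquad X=\Big\|\sum_jX_j\Big\|_k .$$
By (A.2), (A.10) and Cauchy–Schwarz, $|f|\le3X/\bar u+\sqrt{C_1\nu V}$ on $I_k$, for a constant $C_1$.

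Suppose first that $C_1\nu\le u^2$. Cauchy–Schwarz gives
$$\sqrt{u^2-C_1\nu}+\sqrt{C_1\nu V}\le u\sqrt{1+V}.$$
Hence $x_k\ge u-C_1\nu/u-3X/\bar u$, and (A.7) applies. If instead $C_1\nu>u^2$, then $\nu\ge1$ and $1/\bar\Phi(u)\le2e^{u\bar u}\le e^{C\nu}$. In both cases,
$$1+\Delta_k^-\le e^{C(\nu+X)}.\tag{A.11}$$
This bound involves the number of large blocks but not their size.

*Step 3: moments.* Consider one residue class modulo 3. Its contribution to $\nu$ is a sum of independent indicators, with total mean at most $C\omega$ by (A.9). This contribution has second moment at most $C\omega$ and bounded exponential moments of every fixed order.

Because $\mathbb EY_j=0$, (A.9) also gives
$$\sum_j\|\mathbb EX_j\|_k\le\sum_j\mathbb E\big[\bar u\|Y_j\|_k\mathbf 1\{\bar u\|Y_j\|_k>1\}\big]\le C\omega .$$
The elements $X_j-\mathbb EX_j$ have norm at most 2 and total second moment at most $C\omega$. The norm of their sum over a class therefore has second moment at most $C\omega$. By the first part of (F4), it has bounded exponential moments of every fixed order.

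Combine the three classes by the inequalities of Minkowski and Hölder. For $Z=\nu+X$ we get $\mathbb EZ^2\le C\omega$, and $\mathbb Ee^{sZ}\le C_s$ for each fixed $s$. By (A.11),
$$\mathbb E\Delta_k^-\le C\,\mathbb E(Ze^{CZ})\le C(\mathbb EZ^2)^{1/2}(\mathbb Ee^{2CZ})^{1/2}\le C\sqrt\omega .\qquad∎$$

**Lemma A.4.** *For all $u>0$ and $k\in\mathcal K$, $\ \mathbb E^*\Delta_k(J^*,V)\le C\bar uR_k(z^B)$.*

**Proof.** Write $R=R_k(z^B)$. By (A.8),
$$\mathbb E^*\Delta_k^+\le\min\{1,\ 2\bar u^2R^2+\sqrt2\bar uR\}\le C\bar uR .$$

Let $Z$ be an independent standard normal variable. Then $\bar\Phi(u)\mathbb E^*\Delta_k^-=\mathbb P^*(x_k<Z\le u)$. On the latter event, for some $\tau\in I_k$ and one of the two signs,
$$Z\le u<\frac{Z\pm J^*(\tau)}{\sqrt{1+V(\tau)}} .$$

For each sign, consider the path in $L^2(\mathbb P^*)$ that runs linearly from $0$ to $\pm J^*(\tau_k)$ and then follows $\pm J^*(\tau)$ over $I_k$. By (A.2), its length is at most $\sqrt2R$. Add $Z$ to the path and normalize to unit variance. The shifted path lies outside the open unit ball, where normalization is 1-Lipschitz, so the length does not increase. The normalized path starts at $Z$. By (F5),
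$$\mathbb E^*\Delta_k^-\le\frac{\sqrt2R}{\pi}\,\frac{e^{-u^2/2}}{\bar\Phi(u)}\le C\bar uR .\qquad∎$$

**Lemma A.5.** *Put $S_\tau=a(\tau)\circ z^S$ and $B_\tau=a(\tau)\circ z^B$. With probability tending to one, the following hold for all $\tau,\tau'\in G'$:*

*(i)* $|\langle S_\tau,S_{\tau'}\rangle_\Gamma-a(\tau)'\Sigma_1a(\tau')|\le1/b$;

*(ii)* $|\langle S_\tau,B_{\tau'}\rangle_\Gamma|\le\sqrt{V(\tau')}/b$;

*(iii)* $|\operatorname{Cov}\{a(\tau)'z^S,a(\tau')'z^S\mid\mathcal B\}-a(\tau)'\Sigma_0a(\tau')|\le1/b$.

**Proof.** Recall that $\ell/N\le b^{-8}$.

For (i), $\langle S_\tau,S_{\tau'}\rangle_\Gamma$ is a quadratic form in $\epsilon^S$ with mean $a(\tau)'\Sigma_1a(\tau')$. Its matrix is
$$A=\Psi'\operatorname{diag}\{a(\tau)\}\,\Gamma\operatorname{diag}\{a(\tau')\}\Psi .$$
By (A.3), $\|A\|\le C\ell/N$ and
$$\|A\|_F^2\le C\sum_{s,t}a_s(\tau)^2a_t(\tau')^2\gamma^{2|s-t|}\le C\ell/N .$$
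Now apply (F3).

For (ii), condition on $\mathcal B$. The inner product is linear in $\epsilon^S$, with coefficient vector $\Psi'\operatorname{diag}\{a(\tau)\}\Gamma B_{\tau'}$. This vector has squared norm at most $C(\ell/N)V(\tau')$, so Hoeffding's inequality applies.

For (iii), let $g(\tau)=\Psi'a(\tau)$. Then $\|g\|\le C$ and $\max_r|g_r|\le CN^{-1/2}$. The conditional covariance equals
$$\operatorname{Var}(\epsilon_0\mid\delta_0=0)\sum_r(1-\delta_r)g_r(\tau)g_r(\tau').$$
Its mean is $a(\tau)'\Sigma_0a(\tau')$, and its squared coefficients sum to at most $C/N$. Apply Hoeffding's inequality again.

In each case the failure probability for one pair is at most $2e^{-cb^2}$. There are at most $Cn^8$ pairs. ∎

### A.2 Uniform Results

Define
$$U=\max_{G'}\frac{|(\sigma_0/\sigma_1)W_0+J|}{\sqrt{1+V}},\qquad U^*=\max_{G'}\frac{|W_1+J^*|}{\sqrt{1+V}},$$
$$\bar T=\max_{G'}\frac{|a'z^0|}{\sqrt{1+V}},\qquad \bar T^*=\max_{G'}\frac{|a'(z^0\circ\xi)|}{\sqrt{1+V}} .$$
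Call $\tau\in G$ and $\tau'\in G'$ *neighbors* if they share a cell and $|\tau-\tau'|\le hn^{-3}$.

**Lemma A.6.** *Under the basic conditions:*

*(i) uniformly over neighbors, $\hat\sigma(\tau)/\sigma_1(\tau)=\sqrt{1+V(\tau')}\,\{1+o_p(1/\lambda)\}$;*

*(ii) $T=\bar T\{1+o_p(1/\lambda)\}+o_p(\lambda^{-1/2})$, and likewise for $T^*$ and $\bar T^*$;*

*(iii) $\sup_u|\mathbb P(\bar T\le u)-\mathbb P(U\le u)|\to0$ and $\sup_u|\mathbb P^*(\bar T^*\le u)-\mathbb P^*(U^*\le u)|\xrightarrow{p}0$.*

**Proof.** *Distant lags.* Let $f_t$ be either $a_t\in\mathcal H_k$ or $\xi_ta_t\in L^2(\mathbb P^*;\mathcal H_k)$. Write
$$\sum_tz_t^Ff_t=\sum_r\epsilon_rg_r,\qquad g_r=\sum_{t>r+\ell}\psi_{t,t-r}f_t .$$
Young's convolution inequality and (A.3) give $\sum_r\|g_r\|^s\le C\rho(\ell)^sN^{1-s/2}$ for $s\in\{2,q\}$.

The quantity $v$ in (F4) is the squared norm of the map $x\mapsto\sum_t(\Psi^Fx)_tf_t$. It is at most $C\rho(\ell)^2$ for the first choice of $f_t$. By (A.5), it is at most $C\rho(\ell)^2\ell/N$ for the second.

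Put $\Theta=(k_nN)^{1/q}N^{-1/2}$. Apply the second part of (F4), or Chebyshev's inequality if $q=2$, and take a union bound over $k$. Since $\lambda\ell/N\to0$,
$$\max_k\|a'z^F\|_k=O_p\{\rho(\ell)(\sqrt\lambda+\Theta)\}=o_p(\lambda^{-1/2}),$$
$$\max_kR_k(z^F)=O_p\{\rho(\ell)(1+\Theta)\}=o_p(1/\lambda).$$

*Pilot.* On the observed dates, $\hat z_t-z_t^0=z_t^F-e(t/n)$. Assumption 4 and (A.5) thus give $\max_kR_k(\hat z-z^0)=o_p(1/\lambda)$. By (A.6), applied conditionally,
$$\sup_G|a'\{(\hat z-z^0)\circ\xi\}|=o_p(\lambda^{-1/2}).$$
Furthermore,
$$\hat m(\tau)-\hat B(\tau)-m(\tau)=w(\tau)'z-\Big\{\sum_tw_t(\tau)e(t/n)-e(\tau)\Big\},$$
and Assumption 4 controls the term in braces because $\sigma\asymp\sigma_1$.

*Discretization.* For neighbors, $\|a(\tau)-a(\tau')\|\le Cn^{-3}$. Both $\|z^0\|$ and $\|z^0\circ\xi\|$ are $O_p(\sqrt n)$, and $\|x\|_\Gamma\le\sum_t|x_t|$. Collecting these bounds, we have uniformly over neighbors
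$$\{\hat m(\tau)-\hat B(\tau)-m(\tau)\}/\sigma_1(\tau)=a(\tau')'z^0+o_p(\lambda^{-1/2}),$$
$$a(\tau)'(\hat z\circ\xi)=a(\tau')'(z^0\circ\xi)+o_p(\lambda^{-1/2}),$$
$$\hat\sigma(\tau)/\sigma_1(\tau)=\|S_{\tau'}+B_{\tau'}\|_\Gamma+o_p(1/\lambda).$$
Since $a'\Sigma_1a=1$, Lemma A.5 gives $\|S_{\tau'}+B_{\tau'}\|_\Gamma^2=\{1+V(\tau')\}\{1+O_p(1/b)\}$ uniformly. As $\lambda/b\to0$, parts (i) and (ii) follow.

*Distributions.* Given $\mathcal B$, the event $\{\bar T\le u\}$ is a rectangle for the vector $(a(\tau)'z^S)_{\tau\in G'}$. This vector is a sum of $n+\ell$ conditionally independent centered vectors, with entries bounded by $Cb/\sqrt N\le Cb^{-3}$. Apply (F1), and then (F2) with Lemma A.5(iii). This proves the first claim in (iii).

Given the innovations, the vectors inside $\bar T^*$ and $U^*$ are both centered Gaussian, and the second has unit variances. On the event in Lemma A.5, their covariances differ entrywise by at most $3/b$. The second claim follows from (F2). ∎

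**Proof of Theorem 1.** By Assumption 3 and (A.1), $\lambda\bar\eta\to0$. There is also a sequence $\varepsilon_n=o(1/\lambda)$ with
$$(1-\varepsilon_n)\Sigma\preceq\Sigma_i\preceq(1+\varepsilon_n)\Sigma,\qquad i=0,1 .$$
In particular, $\sigma_i/\sigma=1+o(1/\lambda)$ uniformly.

Increasing the covariance matrix of a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson, 1955). Hence $F_i(u)$ lies between the values of the distribution function of $\max_{G'}|W|$ at $u(1-3\varepsilon_n)$ and $u(1+3\varepsilon_n)$. Also,
$$0\le\sup_G|W|-\max_{G'}|W|\le Cn^{-3}\|\zeta\|=O_p(n^{-2}).$$
Lemma A.1(ii) therefore gives
$$\sup_u|F_i(u)-F(u)|\to0,\qquad i=0,1 .\tag{A.12}$$

Fix $s\in(0,1)$ and let $u$ be the $s$-quantile of the continuous function $F_0$. Since $F_0(u)\le2\Phi(u)-1\le u$, we have $u\ge s$. By (A.6), $u\le C\sqrt\lambda$. Put $f=(\sigma_1/\sigma_0)J$. Apply Lemma A.2 conditionally on $\mathcal B$, and then Lemma A.3:
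$$\Big|\mathbb P\Big(\max_{G'}\frac{|W_0+f|}{\sqrt{1+V}}\le u\Big)-s\Big|\le C\sqrt{\lambda\bar\eta}\to0 .$$
Convergence at every fixed quantile implies uniform convergence, by monotonicity. The maximum in this display equals $U\{1+o(1/\lambda)\}$. Lemmas A.1(ii) and A.6 and (A.12) now prove the first claim in (i).

Next let $u$ be the $s$-quantile of $F_1$. Apply Lemma A.2 conditionally on the innovations and on $\xi$. With Lemma A.4 and (A.5),
$$\mathbb E\,|\mathbb P^*(U^*\le u)-s|\le C\bar u\sum_kp_k(u)\,\mathbb ER_k(z^B)\le C\sqrt{\lambda\bar\eta}\to0 .$$
The same steps as before give the second claim in (i).

It follows that $F(\hat c)\xrightarrow{p}1-\alpha$. For each small $\varepsilon>0$, with probability tending to one, $\hat c$ lies between the $(1-\alpha-\varepsilon)$- and $(1-\alpha+\varepsilon)$-quantiles of $F$. Together with the first claim in (i), this proves (ii).

Finally, $\sup_G|W|$ is a 1-Lipschitz function of a standard normal vector. The Gaussian isoperimetric inequality (Borell, 1975) gives $\Phi^{-1}(F(y))-\Phi^{-1}(F(x))\ge y-x$ for $0<x\le y$. Thus $\hat c-c_n\xrightarrow{p}0$. Since $c_n\ge\Phi^{-1}(1-\alpha/2)$, we get $\hat c/c_n\xrightarrow{p}1$. Part (iii) follows from Lemma A.6(i) and the bound $\mathbb E\sup_{I_k}V\le C\bar\eta\to0$. ∎

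### A.3 Sharpness Results

**Proof of Theorem 2.** In both examples $\rho(\ell)=0$. By Proposition 1(b) with $p\equiv1$, the basic conditions hold with $\kappa=2/5$, so $b=n^{1/20}$. Put $\Lambda=\log(1/h)=\lambda+O(1)$.

Let $W^\circ$ be the centered stationary Gaussian process with covariance $\int K(y)K(y-x)\,dy/\int K^2$. This covariance equals $1-\frac54x^2+o(x^2)$ near zero and vanishes for $|x|\ge2$. By Pickands (1969) and Bickel and Rosenblatt (1973, Appendix), with $c_K=\sqrt{5/2}/(2\pi)$,
$$\mathbb P\big(\sup_{[0,1]}W^\circ>u\big)\sim c_Ke^{-u^2/2}\qquad(u\to\infty),\tag{A.13}$$
$$\sup_{u\ge0}\Big|\mathbb P\big(\sup_{\tau\in G}|W^\circ(\tau/h)|\le u\big)-F^\circ(u)\Big|\to0,\qquad F^\circ(u)=\exp\big(-c_Kh^{-1}e^{-u^2/2}\big).\tag{A.14}$$

Set $\psi=0$ in part (ii). Let $\Omega_0=(1+\psi)^2$ and $\Omega_1=1+\psi^2+2\psi\gamma$. Since $K$ is Lipschitz, Riemann sums give
$$nh\,w(\tau)'\Sigma_iw(\tau')=(1-\bar\eta)\,\Omega_i\int K(y)K\Big(y-\frac{\tau-\tau'}h\Big)dy+O\Big(\frac1{nh}\Big).$$
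By (F2), we may replace $W_i(\tau)$ by $W^\circ(\tau/h)$ in rectangle probabilities on $G'$. The increments of $W^\circ(\cdot/h)$ between neighbors are uniformly $O_p(n^{-3/2}h^{-1/2})=O_p(1/n)$, by Cauchy–Schwarz applied to its derivative. In particular, $F_0$ and $F_1$ are uniformly within $o(1)$ of $F^\circ$ on $[0,\infty)$.

*Part (i).* Here $\mu=0$, and $z^B=0$ with probability tending to one. Moreover, $\sigma_1^2/\sigma_0^2=1-\varrho+O(1/(nh))$ with $0\le\varrho\le1/2$. Lemmas A.1(ii) and A.6 give, uniformly in $u\ge0$,
$$\mathbb P(T\le u)=F^\circ(u\sqrt{1-\varrho})+o(1),\qquad \mathbb P^*(T^*\le u)=F^\circ(u)+o_p(1).$$
Let $u_\alpha$ solve $F^\circ(u_\alpha)=1-\alpha$. Then $u_\alpha^2/2=\Lambda+O(1)$ and $\hat c=u_\alpha+o_p(\lambda^{-1/2})$. Therefore
$$\mathcal C_n=(1-\alpha)^{\exp(\varrho u_\alpha^2/2)}+o(1),\qquad \exp(\varrho u_\alpha^2/2)=h^{-\varrho}e^{O(\varrho)} .$$
Along subsequences with $\varrho\to0$, the factor $e^{O(\varrho)}$ tends to one. Along subsequences with $\varrho$ bounded away from zero, both this expression for $\mathcal C_n$ and the claimed one tend to zero. This proves the formula. The remaining claims follow from $\varrho\asymp1/\ell$.

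*Part (ii).* Fix a large $A$. In this part, $c$ and $C$ do not depend on $A$. For integers $n_1<n_2<\cdots$, put
$$\Lambda_j=\tfrac15\log n_j,\qquad P_j=n_j^{-4/5},\qquad s_j=A(P_j\Lambda_j)^{-1/2}.$$
Let the $n_j$ grow so fast that:

- $\sum_jP_j\le1/4$ and $\sum_jP_js_j^2\le1/4$;
- each of $P_j$, $P_js_j$ and $P_js_j^2$ at least halves at every step;
- $s_{j-1}<n_j^{1/20}<s_j$;
- $\sum_jg(s_j)/\Lambda_j<\infty$.

Give $\epsilon_0$ mass $P_j$ at each $s_j$. Place the remaining mass on two points so that the mean is zero and the variance is one. Since $P_js_j^2=A^2/\Lambda_j$, both moment claims hold.

Now let $n=n_j$ with $j$ large. Then
$$\mathbb P(\delta_0=1)\le\frac2{nh},\qquad \frac A{\sqrt{nh\Lambda}}\le-\mu\le\frac{3A}{\sqrt{nh\Lambda}},\qquad \bar\eta\le\frac{CA^2}\Lambda .$$
Define $u>0$ by $u^2/2=\Lambda+2\log A$.

We first bound the critical value. On each cell, the path of $W_1$ has $L^2$-length at most $C$. Hence (F5) gives $\sum_kp_k(u)\le Ch^{-1}e^{-u^2/2}=CA^{-2}$. By Lemmas A.2 and A.4 and (A.5),
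$$\mathbb E\,\mathbb P^*(U^*>u)\le\sum_kp_k(u)\{1+C\bar u\,\mathbb ER_k(z^B)\}\le C/A .$$
Markov's inequality and Lemma A.6 yield
$$\mathbb P(\hat c>u+1/u)\le\frac C{\alpha A}+o(1).\tag{A.15}$$

We next show that $T$ is likely to exceed this bound. Call a cell *clean* if $\delta_t=0$ for all $t\in O_k$. As $N_k\le3nh+1$, each cell is clean with probability at least $c$. On a clean cell,
$$J=\mu/\sigma_1\le-cA/u,\qquad V\le C\ell\mu^2=o(1/\lambda).$$
Here $\sigma_0=\sigma_1$. Put $u'=u+(3-cA)/u$. Use Lemma A.6, and then replace $W_0$ by $W^\circ$ conditionally on $\mathcal B$:
$$\begin{aligned}\mathbb P(T\le u+1/u)&\le\mathbb P(U\le u+2/u)+o(1)\\&\le\mathbb P\big(-W^\circ(\tau/h)\le u'\text{ throughout every clean cell inside }G\big)+o(1).\end{aligned}$$
The process $W^\circ$ is independent of $\mathcal B$.

Keep every fourth cell inside $G$, which leaves at least $c/h$ cells. For these cells, the events "$I_k$ is clean and $-W^\circ(\cdot/h)$ exceeds $u'$ on $I_k$" are independent. By (A.13), each has probability at least $ce^{-u'^2/2}\ge chA^{-2}e^{cA}$. With (A.15), this gives
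$$\limsup_j\mathcal C_{n_j}\le\frac C{\alpha A}+\exp\big(-cA^{-2}e^{cA}\big).$$
The right side is below $\varepsilon$ when $A$ is large. ∎

## Appendix B. Additional Proofs

**Proof of Proposition 1.** *Design in case (b).* Partition $[0,1]$ into equal intervals of length between $h/32$ and $h/16$. The count in each has mean of order $nh$ and variance $O(nh)$. By Chebyshev's inequality and a union bound, (D) fails with probability $O(1/(nh^2))=o(1)$. We may thus assume (D).

*Weights.* Consider a local polynomial of degree $d$ with bandwidth $g$. Put $x_t=(t/n-\tau)/g$, $P(x)=(1,x,\dots,x^d)'$ and $N_g=\pi_nng$. The weights are
$$N_g^{-1}D_tK(x_t)P(0)'Q(\tau)^{-1}P(x_t),\qquad Q(\tau)=N_g^{-1}\sum_tD_tK(x_t)P(x_t)P(x_t)' .$$

One of $[\tau-g/2,\tau]$ and $[\tau,\tau+g/2]$ lies in $[0,1]$. Divide it into $2d+2$ equal parts and keep every second part. By (D), each kept part contains at least $cN_g$ observed dates if $g/(4d+4)\ge h/8$. This holds for $g=h$ with $d\le1$. It also holds for $g=\tilde h$ with any fixed $d$, since (1) implies $h/\tilde h\to0$.

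By Lagrange interpolation, a polynomial of degree $d$ with unit coefficient vector cannot be small at $d+1$ separated points. It is therefore bounded away from zero throughout at least one kept part. Hence $Q(\tau)\succeq cI$. Moreover, $Q$ has Lipschitz constant at most $C/g$. The weights thus reproduce polynomials of degree $d$, are bounded by $C/N_g$, and have Lipschitz constant at most $C/(gN_g)$. Taking $g=h$ proves Assumption 2.

*Reduction of Assumption 4.* Let $G^+$ be the set of points in $[0,1]$ within $h$ of $\bigcup_{k\in\mathcal K}I_k$. For a function $f$, define
$$[f]_0=\sup_{G^+}|f|,\qquad [f]_1=\sup\{|f(\tau')-f(\tau)|:\ \tau\in G,\ \tau'\in[0,1],\ |\tau'-\tau|\le h\}.$$
We have $\sum_tw_t=1$, $\sum_t|w_t|\le C$ and $\sigma^2\asymp1/N$. It therefore suffices to show that
$$\lambda^2\ell\,[e]_0^2\xrightarrow{p}0,\qquad \lambda N[e]_1^2\xrightarrow{p}0 .\tag{B.1}$$
Let $\tilde w_t$ be the pilot weights and $\tilde N=\pi_nn\tilde h$. Write $e=e_0+e_1$, where $e_1=\sum_t\tilde w_tz_t$ is the noise and $e_0$ is the bias.

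*Noise.* We have $\mathbb Ee_1^2\le C/\tilde N$ and $\mathbb E\dot e_1^2\le C/(\tilde h^2\tilde N)$. The set $G^+$ has measure at most $3k_nh$. It is covered by $C\min(k_n,1/\tilde h)$ intervals of length $\tilde h$. Apply the analogue of (A.2) on these intervals, and use $[e_1]_1^2\le h\int_{G^+}\dot e_1^2$. This gives
$$[e_1]_0^2=O_p\Big(\frac{\min(k_n,1/\tilde h)}{\tilde N}\Big),\qquad [e_1]_1^2=O_p\Big(\frac{k_nh^2}{\tilde h^2\tilde N}\Big).\tag{B.2}$$
By (1), $e_1$ satisfies (B.1).

*Bias in case (a).* Let $r_\tau$ be $m$ minus its Taylor polynomial of degree $d$ at $\tau$. Then $|r_\tau(x)|\le C|x-\tau|^{d+1}$. Polynomial reproduction gives $[e_0]_0\le C\tilde h^{d+1}$ and
$$e_0(\tau')-e_0(\tau)=\sum_t\{\tilde w_t(\tau')-\tilde w_t(\tau)\}r_\tau(t/n)-r_\tau(\tau').$$
Hence $[e_0]_1\le Ch\tilde h^d$, and the rates in (a) imply (B.1).

*Bias in case (b).* For $f\in\{1,m\}$, put
$$A_f(\tau)=\frac1{n\tilde h}\sum_tD_tK\Big(\frac{t/n-\tau}{\tilde h}\Big)f(t/n)-f(\tau)p(\tau).$$
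Then $e_0=(A_m-mA_1)/(p+A_1)$. On $G^+$, $A_f$ is the sum of three terms.

- The centered term $A_f-\mathbb EA_f$ obeys (B.2), because the covariance matrix of $\{D_t\}$ has bounded norm.
- The Riemann sum error is $O(1/(n\tilde h))$.
- The term $\int K(x)\{(fp)(\tau+\tilde hx)-(fp)(\tau)\}\,dx$ and its derivative are $O(\tilde h^2)$, because $K$ is symmetric and $(fp)''$ is Lipschitz.

Let $d_0=\tilde h^2+\{\min(k_n,1/\tilde h)/(n\tilde h)\}^{1/2}$. Since $d_0\to0$, the denominator $p+A_1$ is bounded away from zero with probability tending to one. It follows that
$$[e_0]_0=O_p(d_0),\qquad [e_0]_1=O_p\Big(hd_0+\frac{h\sqrt{k_n}}{\tilde h\sqrt{n\tilde h}}+\frac1{n\tilde h}\Big).$$
Together with (1), the rates in (b) give (B.1). ∎

**Proof of Corollary 1.** Here $\lambda\asymp\log n$, $k_n\asymp n^\beta$ and $N\asymp n^{1-\beta}$. Parts (i) and (ii) of Assumption 3 are immediate. Parts (iii) and (iv) follow from the discussion after that assumption, using $\ell\rho(\ell)\to0$.

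Take $d=2$ in Proposition 1(a). Up to logarithms, the four quantities in (1) and (a) are $n^{1/3-2\beta}$, $\ell n^{-7/9}$, $\ell n^{-2/3}$ and $n^{5/9-3\beta}$. Each tends to zero polynomially. Assumptions 2 and 4 therefore hold, and Theorem 1 applies. ∎
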